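# One-Layer Stochastic Graph Neural Networks Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic graph neural network (SGNN) runs every graph shift over a fresh random subset of the links. This randomness has so far been analyzed as a source of error. We ask instead how much of the graph a single node can learn from it, and show that it can learn the whole graph. With a constant input, and for all but finitely many link sampling probabilities, the distributions seen at one node of a stochastic graph filter of high enough order are linearly independent across all connected rooted graphs of bounded size. Hence an SGNN with one layer, any continuous nonpolynomial activation and a linear readout approximates every function of the rooted graph. It uses no identifiers, no random node features and no nonlinear processing between hops. We also prove that the result fails if the activation is a polynomial, if one link realization is shared by all hops, or if link losses are replaced by random node features.

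**Index Terms:** Graph neural networks, stochastic graph filters, expressive power, graph isomorphism.

## I. Introduction

Graph neural networks (GNNs) can be executed by the nodes of a physical network, in which case their messages travel over unreliable links. The stochastic graph neural network (SGNN) of Gao, Isufi and Ribeiro [1] models this by drawing an independent random subgraph for every hop of every filter. The theory of this model concerns the damage done by the losses. The mean of a filter is a filter on the mean graph [2], deviations can be bounded [1]–[3], and the variance can be constrained during training at some cost in discrimination [4].

Without losses, a GNN is no stronger than the Weisfeiler–Leman test [5], [6]. On a constant input, for instance, it returns the same value at all nodes of all $d$-regular graphs. Networks that filter linearly and apply their nonlinearity only at the end are weaker still [7].

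Randomness can overcome this limit. Random node features make deep GNNs universal [8], a result refined recently in [9], [10]. Random message delays let an asynchronous network create identifiers and distinguish all graphs [11]. Node dropout goes beyond the Weisfeiler–Leman test, and separates all neighborhoods once port numbers are added [12]. Learned random topologies also go beyond the test [13], [14]. We take from [12] the idea of treating the distribution of a perturbed output as information. However, the results in this list that cover all graphs rely on nonlinear processing between communication rounds. A one-layer SGNN, which is the architecture used in the learning experiments of [1], has none: its nodes only add up what they receive. For linear dynamics observed at a few nodes, earlier work recovers spectral information [15], or locates a failed link in a known network [16].

We therefore ask which functions of the graph a one-layer SGNN can compute. Our contributions are as follows.

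(i) *Identifiability analysis (Section III):* The distribution of the values that one node sees during a lossy diffusion determines the rooted graph. More strongly, these distributions are linearly independent [Theorem 1].

(ii) *Universality analysis (Section IV-A):* Every function of the rooted graph is exactly the mean output of a one-layer SGNN, and the mean squared error tends to zero with the width [Theorem 2]. The mean of a single tanh unit with generic coefficients is a complete graph invariant [Corollary 1].

(iii) *Limits (Section IV-B):* No fixed number of moments identifies all graphs [Proposition 2]. Neither losses shared by all hops nor random node features can replace per-hop losses [Proposition 3].

The positive results exclude finitely many sampling probabilities for each graph size, and they use an exponentially large filter order. They concern expressive power and make no claim of efficiency. Section V concludes, and the appendices contain the proofs.

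## II. Single-Node Observation Model

Let $\mathcal C_N$ be the set of connected simple graphs with at most $N$ nodes and a distinguished node $o$, taken up to isomorphisms that preserve $o$. We call $o$ the *root*. It is only the place where the output is read, and it is not marked in the input. The *depth* of a node is its distance from $o$. A *star* is a graph in which every link touches the root, including the graph with a single node.

Consider $G\in\mathcal C_N$ with $M$ links and adjacency matrix $A$. In the random edge sampling model [1], [2], each link survives hop $t$ with probability $p=1-q$, independently over links and hops. Let $A_t$ be the adjacency matrix of the surviving links, and set

$$x^{(0)}=\mathbf 1,\qquad x^{(t)}=A_tx^{(t-1)},\qquad y_t=x^{(t)}_o. \tag{1}$$

A stochastic graph filter of order $K$ with coefficients $h=(h_0,\dots,h_K)$ outputs $h^\top y=\sum_t h_ty_t$ at the root.

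**Definition 1 (Record).** The *record* is $y=(y_0,\dots,y_K)$, and $\mu_G$ is its distribution. A *loss pattern* is the set $D$ of pairs (link, hop) at which a loss occurs. Thus

$$\mu_G(y)=\sum_{D\text{ producing }y}q^{|D|}(1-q)^{MK-|D|}. \tag{2}$$

For a shorter vector $y$, $\mu_G(y)$ denotes the corresponding marginal.

A one-layer SGNN with $F$ filters, activation $\sigma$ and a linear readout has root output

$$\Phi=\sum_{f=1}^F\beta_f\,\sigma\big((h^f)^\top y^f\big). \tag{3}$$

The records $y^f$ are independent, because each filter draws its own links [1].

The mean $\mathbb E[y_t]=p^t[A^t\mathbf 1]_o$ is the same on all $d$-regular graphs. The variance already sees more. After one hop, the values at two distinct nodes have covariance $pq$ if the nodes are adjacent and zero otherwise. On a $d$-regular graph with $\Delta$ triangles at the root, this gives

$$\operatorname{var}[y_2]=p^2q\,(d^2+pd^3+2p\Delta). \tag{4}$$

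**Remark 1.** The constant input is the standard one for testing how much of a graph a network sees. The Laplacian annihilates it, so we use the adjacency shift. With this shift, (3) cannot be universal over arbitrary inputs. Take a root with a fixed input and two leaves with inputs $s,t$. Conditioning on the first hop shows that $\mathbb E[\Phi]$ has the form $f(s)+f(t)+g(s+t)$. On $\{1,\dots,6\}^2$, such functions span at most 17 of the 21 dimensions of symmetric functions.

## III. Identifiability Analysis

The root does not know which links were lost, so one record can have many explanations on many graphs. We construct records whose explanations with the fewest losses can be listed exactly.

### A. Counting Loss Patterns

**Definition 2 (Twin classes).** Two nodes other than the root are *twins* if they have the same set of neighbors. We write $[a]$ for the twin class of $a$. The root forms a class of its own.

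Whether two nodes are adjacent depends only on their classes. A rooted graph is therefore determined by its root class, the adjacency between classes and the class sizes.

**Proposition 1.** *There is a number $K_N=2^{O(N^3\log N)}$ with the following property. Consider a graph $G\in\mathcal C_N$ that is not a star and has root degree $d$. List the links of a breadth-first spanning tree by increasing depth. Let $u_1v_1,\dots,u_nv_n$, with $u_j$ the parent of $v_j$ and $n\le N^3$, be a sequence of tree links that begins with two copies of this list. Put $\ell=n(2d+1)$.*

*Then, there is a record $y=(y_0,\dots,y_T)$ with $T\le K_N$ such that, for every $G'\in\mathcal C_N$,*

$$\mu_{G'}(y)=\gamma_{G'}\,q^\ell+O(q^{\ell+1}). \tag{5}$$

*If $G'$ is a star, then $\gamma_{G'}=0$. If $G'$ is not a star and has at most as many twin classes as $G$, then*

$$\gamma_{G'}=\sum_{\psi\in\Psi(G,G')}\ \prod_{j=1}^n\big|\psi[u_j]\big|\,\big|\psi[v_j]\big|. \tag{6}$$

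*Here $\Psi(G,G')$ is a set of bijections between twin classes that preserve the root class, adjacency and nonadjacency. It does not depend on the link sequence, and $\Psi(G,G)$ contains the identity.*

*Proof.* See Appendix A.

The record comes from losing the links $u_jv_j$ one at a time, at widely spaced hops. Each loss sends the root an echo that reveals the current values at the two endpoints. Those values carry the effects of earlier losses, and hence the adjacency between the new endpoints and the old ones. To separate these effects, we cut off the root twice before each loss. Varying the timing of the two cuts varies the two endpoint values independently.

### B. Linear Independence of the Record Distributions

**Theorem 1.** *Consider the graphs in $\mathcal C_N$. There is a finite set $\mathcal P_N$ of algebraic numbers such that, for every $p\in(0,1)\setminus\mathcal P_N$ and every $K\ge K_N$, the distributions $\{\mu_G:G\in\mathcal C_N\}$ are linearly independent.*

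*Proof.* See Appendix B.

In particular, $\mu_G$ determines $G$ within $\mathcal C_N$. No genericity is required of the graph, which may have repeated eigenvalues, a singular adjacency matrix or many symmetries. The theorem covers every $p<1$ close enough to one, and a transcendental $p$ works for all $N$ at once. It fails at $p=1$, so arbitrarily rare losses change what a node can identify.

## IV. Universality Analysis

### A. Universality of the One-Layer SGNN

Distinct distributions are enough to separate graphs. Linear independence is what allows the linear readout in (3) to produce every function.

**Theorem 2.** *Consider the SGNN in (3) with $p\in(0,1)\setminus\mathcal P_N$ and $K\ge K_N$. Let $\sigma$ be continuous and not a polynomial.*

*Then, there is a bank of $|\mathcal C_N|$ filters such that, for every $\varphi:\mathcal C_N\to\mathbb R$, some readout gives $\mathbb E_G[\Phi]=\varphi(G)$ for all $G\in\mathcal C_N$. Averaging $m$ copies of the bank gives*

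$$\max_{G\in\mathcal C_N}\mathbb E_G\big[(\Phi-\varphi(G))^2\big]\le C/m \tag{7}$$

*with a constant $C$ independent of $m$.*

*Proof.* See Appendix C.

The theorem covers the ReLU, the absolute value and the hyperbolic tangent. Since the root is not marked, it applies at all nodes simultaneously. The filters do not depend on the target, so only the readout has to be learned.

**Corollary 1.** *In the setting of Theorem 2, let $\sigma$ also be real analytic. Then, for almost every $h\in\mathbb R^{K+1}$, the number $\mathbb E_G[\sigma(h^\top y)]$ determines $G\in\mathcal C_N$. Its sum over all nodes determines any graph with at most $N$ nodes, connected or not, up to isomorphism.*

*Proof.* See Appendix C.

### B. Role of the Activation and of the Randomness

**Proposition 2.** *For every $m$, there are two nonisomorphic connected rooted graphs whose records have the same mixed moments of order at most $m$, for all $K$ and $p$.*

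*Proof.* See Appendix D.

Thus Theorem 2 fails for every polynomial activation once $N$ is large. It also follows that the mean and variance of a filter do not identify the graph.

**Proposition 3.** *Consider the following two alternatives to per-hop losses.*

*(a) A GNN of any depth with constant input uses one link realization for all its hops, and the outputs of any number of such networks are combined linearly. Then, the mean squared error in counting the triangles at the root is at least $c(p)>0$ on some graph in $\mathcal C_4$.*

*(b) A one-layer GNN runs without losses, on input features that are i.i.d. across nodes. Then, its root output has the same distribution on the Shrikhande graph and on the $4\times4$ rook's graph.*

*Proof.* See Appendix D.

The resampling at every hop, which [1] adopts as a model of the channel, is therefore essential for Theorem 2.

## V. Conclusions

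We showed that the fluctuations of a stochastic graph filter at one node determine the entire graph, and that one SGNN layer is universal on connected graphs of bounded size without node features. We have not determined whether $\mathcal P_N$ can be taken empty, or whether an order polynomial in $N$ suffices. The records in the proof are very rare, so it gives no useful estimate of the constant in (7). The Laplacian shift with a nonconstant input also remains open.

## Appendix A: Proof of Proposition 1

Primed symbols refer to $G'$, and $e_a$ is the indicator vector of node $a$.

**Echoes.** Let $r(z)=(I-zA)^{-1}e_o$, so that $r_a=\sum_{s\ge0}[A^s]_{ao}z^s$. The lowest power of $z$ in $r_a$ is the depth of $a$. Let $D_t=A-A_t$, and continue every pattern without losses after its last hop. Then (1) gives

$$\sum_{t\ge0}y_tz^t=r^\top\mathbf 1-\sum_{t\ge1}z^t\,r^\top D_tx^{(t-1)}. \tag{8}$$

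We call the terms of the last sum *echoes*. We use two kinds of events.

- A *probe* is the loss of a single link $uv$. It has $D_tx=x_ve_u+x_ue_v$.
- A *blackout* is the loss of all links at the root. It has $D_tx=[Ax]_oe_o+x_oAe_o$.

**The set $\Psi$.** If $r^\top\mathbf 1\ne r'^\top\mathbf 1$, let $\Psi(G,G')$ be empty. Otherwise, let it consist of the bijections $\psi$ between twin classes such that

$$r_a=r'_{a'},\qquad [A^s\mathbf 1]_a=[A'^s\mathbf 1]_{a'},\qquad [A^s]_{ab}=[A'^s]_{a'b'} \tag{9}$$

for all odd $s\ge1$, all nodes $a,b$, and all $a'\in\psi[a]$, $b'\in\psi[b]$. Each quantity in (9) depends only on the classes involved. The constant term of $r_a$ and the case $s=1$ show that $\Psi$ has the properties stated in the proposition.

**The record.** A *schedule* is a sequence $0=\tau_0<\tau_1<\dots<\tau_{3n}$ whose gaps are

$$\tau_k-\tau_{k-1}=\begin{cases}8N+2m_k,&k\equiv1\pmod 3,\\ 8N+1+2m_k,&\text{otherwise},\end{cases}$$

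for integers $m_k\ge0$. On $G$, place blackouts at hops $\tau_{3j-2}$ and $\tau_{3j-1}$, and probe $u_jv_j$ at hop $t_j=\tau_{3j}$. Every $t_j$ is even, and there are $\ell$ losses. Let $y$ be the resulting record up to $T=\tau_{3n}+8N$.

Since $G$ is not a star, some link survives each event. A positive state stays positive at both ends of that link, and positivity then spreads by one hop per step. By induction, $x^{(t)}$ is entrywise positive for $\tau_{k-1}+N\le t<\tau_k$.

**Types.** A *type* consists of a graph $G'\in\mathcal C_N$ and, for each $j$, a link $u_j'v_j'$ and an integer delay $|\delta_j|<2N$. Together with a schedule, it defines a pattern on $G'$: blackouts at the same hops as on $G$, and a probe of $u_j'v_j'$ at hop $t_j+\delta_j$.

Let $\hat A=A\oplus A'$. Let $\hat x_k$ be the pair of states at time $\tau_k-1$ when only the first $k-1$ events take place in each graph. It lies in the range of $\hat A$, where negative powers of $\hat A$ are defined. The *matching equations* for $(x,x')=\hat x_k$ are

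$$x_o=x'_{o'},\qquad [Ax]_o=[A'x']_{o'} \tag{10}$$

for every $k$, and, for $k=3j$ with the index $j$ suppressed,

$$x_vr_u+x_ur_v=z^\delta\big([A'^\delta x']_{v'}\,r'_{u'}+[A'^\delta x']_{u'}\,r'_{v'}\big). \tag{11}$$

We need four lemmas.

**Lemma 1.** *Fix a schedule. A pattern on $G'\in\mathcal C_N$ that produces $y$ with at most $\ell$ losses has exactly $\ell$ losses, and it comes from a type that satisfies the matching equations. Moreover, $G'$ is not a star, its root has degree $d$, $r_o=r'_{o'}$ and $r^\top\mathbf 1=r'^\top\mathbf 1$.*

*Proof.* Multiply (8), for both graphs, by $\chi=\det(I-zA)\det(I-zA')$. The two results agree up to degree $T$. All entries of $\chi r$ and $\chi r'$ are polynomials of degree less than $2N$. An echo at hop $t$ therefore contributes only to degrees in $[t,t+2N)$.

On $G$, these contributions do not overlap, and those of the probes are nonzero by positivity. Hence $G'$ has a loss in each interval $(t_j-2N,t_j+2N)$.

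At a blackout hop $\tau$ we have $y_\tau=0<y_{\tau-2}$. If a root link of $G'$ survived both hops $\tau-1$ and $\tau$, we would have $y_\tau\ge y_{\tau-2}$. So each root link is lost at one of these hops, and there are at least $y_1=d$ root links. We have now counted at least $\ell$ losses. It follows that the root degree is $d$ and that there are no further losses.

Group the echoes by event. After multiplication by $\chi$, group $k$ occupies degrees in $(\tau_k-2N,\tau_k+4N)$. These intervals are disjoint, avoid $[0,2N)$ and lie below $T$. Hence $r^\top\mathbf 1=r'^\top\mathbf 1$, and each group has the same sum in both graphs.

Suppose a root link $o'b$ were lost at hop $\tau-1$. Since $x_b'^{(\tau-2)}\ge y_{\tau-3}>0$, its group would have a positive coefficient at $z^{\tau-1}$, whereas this coefficient is zero on $G$. So all root links are lost at hop $\tau$, and the pattern comes from a type. On a star the state would then vanish forever, so $G'$ is not a star.

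By (8), the runs with only the first $k-1$ events have equal records, which gives (10). Equality of the probe echoes is (11). Finally, the echo of a blackout is $z^\tau\big([Ax]_or_o+x_o(r_o-1)/z\big)$ with $x_o>0$. Equality of these echoes and (10) give $r_o=r'_{o'}$. ∎

**Lemma 2.** *There is a schedule with $T\le K_N=2^{O(N^3\log N)}$ such that any type that satisfies the matching equations for this schedule satisfies them for all schedules.*

*Proof.* Fix a type that violates some equation for some schedule. In the case of (11), fix a violated coefficient in $z$. Increasing $m_i$ by one inserts a factor $\hat A^2$ in gap $i$. The difference of the two sides is thus a nonzero linear combination of products $\prod_{i\le k}\nu_i^{m_i}$, where each $\nu_i$ is one of the at most $2N$ positive eigenvalues of $\hat A^2$.

A nonzero combination of $2N$ real exponentials has fewer than $2N$ real zeros. Induction on the number of variables, as in the Schwartz–Zippel lemma, shows that the difference vanishes on at most a fraction $6nN/R$ of $\{0,\dots,R-1\}^{3n}$. There are at most $2^{N^2}(2N^3)^n$ types. A union bound with $R=6nN\,2^{N^2}(2N^3)^n+1$ yields the schedule, and $T\le3n(8N+2R)+8N$. ∎

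Fix this schedule and its record $y$. In the next two lemmas, fix also a pattern on $G'$ that produces $y$ with $\ell$ losses. Its type satisfies the matching equations for all schedules.

**The spaces $W_k$.** Since $r_o=r'_{o'}$ counts closed walks at the root, either both graphs are bipartite or neither is. In the bipartite case, let $\Sigma$ be diagonal with entries $(-1)^{\mathrm{depth}(a)}$. Starting from $\Sigma\mathbf 1$ instead of $\mathbf 1$ changes $x^{(t)}$ into $(-1)^t\Sigma x^{(t)}$ and replaces $z$ by $-z$ in every echo. The matching equations therefore also hold for the input $(\Sigma\mathbf 1,\Sigma'\mathbf 1)$.

Let $W_k$ be the span of $\hat x_k$ over all schedules and, in the bipartite case, over both inputs. By linearity, the matching equations of event $k$ hold on all of $W_k$. Event $k$ followed by any admissible gap maps $W_k$ linearly into $W_{k+1}$. Lengthening gap $k$ shows that $\hat A^2W_k\subseteq W_k$, and equality holds because $W_k$ lies in the range of $\hat A$.

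Put $\hat o=(e_o,e_{o'})$ and $Z=\operatorname{span}\{\hat A^s\hat o:s\ge1\}$.

**Lemma 3.** *For every $j$, we have $Z\subseteq W_{3j}$.*

*Proof.* Let $\zeta_\theta$ be the projection of $\hat o$ on the $\theta$-eigenspace of $\hat A$, taken to be zero if $\theta$ is not an eigenvalue. The vectors $\zeta_\theta$ with $\theta\ne0$ span $Z$. Since $r_o=r'_{o'}$, the two root entries of $\zeta_\theta$ equal a common number $w_\theta\ge0$, and $\sum_\theta w_\theta=1$. The graphs share their Perron eigenvalue $\lambda$, which is the largest $\theta$ with $w_\theta>0$. For $\theta>0$, let $Q_\theta$ project on the $\theta^2$-eigenspace of $\hat A^2$. It preserves each $W_k$.

**Perron components.** In each graph $\lambda$ is simple, and $-\lambda$ is an eigenvalue only in the bipartite case, where it is simple too. Applying (10) to $Q_\lambda\hat x_k$ shows that its coefficients agree in the two graphs, so

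$$Q_\lambda\hat x_k=\alpha_+\zeta_\lambda+\alpha_-\zeta_{-\lambda}.$$

In the nonbipartite case, $\zeta_{-\lambda}=0$ and positivity of the state gives $\alpha_+>0$. In the bipartite case, positivity gives $\alpha_+>|\alpha_-|$, and the second input gives the vector with $\alpha_+$ and $\alpha_-$ exchanged, up to sign. In both cases $\zeta_{\pm\lambda}\in W_k$ for every $k$.

**Other components.** On pairs satisfying (10), a blackout acts by the map

$$B\hat x=\hat A\hat x-[Ax]_o\,\hat o-x_o\,\hat A\hat o,\qquad\text{so}\qquad B\zeta_\theta=\theta\zeta_\theta-w_\theta(\theta I+\hat A)\hat o. \tag{12}$$

The gap after a blackout $k$ is odd, so $\hat x_{k+1}$ is an even power of $\hat A$ applied to $B\hat x_k$. Hence $Q_\theta BW_k\subseteq W_{k+1}$. For $0<\theta<\lambda$, applying this to $\zeta_\lambda$ shows that

$$\eta=(\lambda+\theta)\zeta_\theta+(\lambda-\theta)\zeta_{-\theta}$$

lies in both $W_{3j-1}$ and $W_{3j}$. Then $W_{3j}$ also contains

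$$\theta^{-1}Q_\theta B\eta=(\lambda+\theta)(1-2w_\theta)\zeta_\theta-(\lambda-\theta)(1-2w_{-\theta})\zeta_{-\theta}.$$

The coefficients of these two vectors have determinant $-2(\lambda^2-\theta^2)(1-w_\theta-w_{-\theta})$. It is nonzero because $1-w_\theta-w_{-\theta}\ge w_\lambda>0$. Thus $\zeta_{\pm\theta}\in W_{3j}$. ∎

We call $(u_j,u_j')$ and $(v_j,v_j')$ the *pairs* of probe $j$.

**Lemma 4.** *All delays $\delta_j$ are zero. The endpoints $u'_j,v'_j$ can be named so that every pair $(a,a')$ satisfies the first two identities in (9), and any two pairs $(a,a')$, $(b,b')$ of different probes satisfy the third.*

*Proof.* **A single probe.** Suppress $j$. Let $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\rho=(r_u,r_v)^\top=\sum_sc_sz^s$, with $c_s=0$ for $s<0$. Define $\rho'$ and $c_s'$ likewise.

For $s\ge1$, the vectors $c_s$ and $c'_s$ are sums of exponentials in $s$ with nonzero bases. A linear identity between such sums that holds for all large $s$ therefore holds for all $s\ge1$.

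Since $v$ is one level deeper than $u$, the series $r_u,r_v$ are linearly independent. The vectors $c_s$ with $s\ge1$ span $\mathbb R^2$: take the depths of $u$ and $v$ as values of $s$ if $u\ne o$, and take $s=1,2$ if $u=o$. By the preceding paragraph, so do the vectors $c_s$ with $s\ge2N$.

By Lemma 3, we may apply (11) to $\hat A^s\hat o$. This gives $\rho^\top Jc_s=z^\delta\rho'^\top Jc'_{s+\delta}$ for $s\ge2N$. Hence $r_u,r_v$ lie in the span of $z^\delta r'_{u'},z^\delta r'_{v'}$, and $z^\delta\rho'=\kappa\rho$ for an invertible real matrix $\kappa$. We obtain

$$c'_{s-\delta}=\kappa c_s\quad(s\in\mathbb Z),\qquad Jc_s=\kappa^\top Jc'_{s+\delta}\quad(s\text{ large}). \tag{13}$$

**The delay is zero.** Relations (13) are preserved if we exchange the graphs and replace $(\delta,\kappa)$ by $(-\delta,\kappa^{-1})$. This step uses only (13) and properties shared by both graphs, so it suffices to exclude $\delta>0$.

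If $\delta>0$, the second relation holds for all $s\ge1$. Then $c_s=0$ with $s\ge1$ implies $c_{s+2\delta}=0$. But $c_s\neq0$ for all large $s$, since a walk can reach the link and then move back and forth on it. Hence $c_1\ne0$, and so $c'_{1-\delta}\ne0$. This forces $\delta=1$ and makes $o'$ an endpoint, say $u'=o'$.

Now $c_0'=(1,0)^\top$ and $c_1'=(0,1)^\top$, and (13) gives

$$Jc'_{s+2}=\kappa^{-\top}J\kappa^{-1}c'_s\qquad(s\ge0).$$

The matrix on the right is symmetric. Comparing its off-diagonal entries through $s=0,1$ gives $[A'^3]_{v'o'}=[A'^2]_{o'o'}=d$. Counting backtracking walks gives $[A'^3]_{v'o'}\ge d+\deg(v')-1$, so $v'$ is a leaf. Then $c_2'=dc_0'$, and hence $c_4'=dc_2'$. Thus

$$\sum_b[A'^2]_{bo'}^2=[A'^4]_{o'o'}=d^2=[A'^2]_{o'o'}^2 .$$

Every walk of length two from the root therefore returns to it. The graph is then a star, a contradiction.

With $\delta=0$, (13) gives $\kappa^\top J\kappa=J$. So $\kappa$ is diagonal or antidiagonal, and its two nonzero entries have product one. Name $u',v'$ so that $\kappa=\operatorname{diag}(\kappa_u,\kappa_v)$. By (11) and the independence of $r_u,r_v$, both pairs of probe $j$ satisfy

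$$r'_{a'}=\kappa_ar_a,\qquad x'_{a'}=\kappa_ax_a\quad\text{for all }(x,x')\in W_{3j}. \tag{14}$$

At this stage $\kappa_a$ belongs to the pair and may depend on the probe.

**Different probes.** For each pair, put $\xi_a=(e_a,e_{a'}/\kappa_a)$. By (14) and $\kappa_u\kappa_v=1$, probe $j$ maps $\hat x\in W_{3j}$ to $\hat A\hat x-x_v\xi_u-x_u\xi_v$. By (12), the next two blackouts change the state at time $t_{j+1}-1$ only by an element of $Z$. With the even number $g=t_{j+1}-t_j$, Lemma 3 gives, for $j<n$,

$$\hat A^g\hat x-\hat A^{g-1}(x_v\xi_u+x_u\xi_v)\in W_{3j+3}\qquad\text{for all }\hat x\in W_{3j}. \tag{15}$$

Take first $\hat x\in Z$. Then $\hat A^g\hat x\in W_{3j+3}$, while $(x_u,x_v)$ ranges over $\mathbb R^2$. So $W_{3j+3}$ contains $\hat A^{g-1}\xi_u$ and $\hat A^{g-1}\xi_v$. Since $\hat A^2$ is injective on the range of $\hat A$ and maps $W_{3j+3}$ onto itself, this space contains $\hat A^s\xi_u$ and $\hat A^s\xi_v$ for every odd $s\ge1$. Now (15) for general $\hat x$ gives $W_{3j}=\hat A^gW_{3j}\subseteq W_{3j+3}$.

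Similarly, $\hat x_3-\hat A^{t_1-1}(\mathbf 1,\mathbf 1)\in Z$, so $W_3$ contains $\hat A^s(\mathbf 1,\mathbf 1)$ for odd $s$. Let $(a,a')$ be any pair and $(b,b')$ any pair of an earlier probe. Applying (14) to the vectors just found gives, for odd $s$,

$$[A'^s\mathbf 1]_{a'}=\kappa_a[A^s\mathbf 1]_a,\qquad [A'^s]_{a'b'}=\kappa_a\kappa_b[A^s]_{ab}. \tag{16}$$

**The factors are one.** We use induction on $j$. If $u_j=o$, the constant term of $r'_{u'}=\kappa_ur_o$ forces $u'=o'$ and $\kappa_u=1$. Otherwise, the parent $b$ of $u_j$ occurs in a pair $(b,b')$ of an earlier probe, with $\kappa_b=1$. Then (16) gives $A'_{u'b'}=\kappa_u\ne0$, so again $\kappa_u=1$. In both cases $\kappa_v=1/\kappa_u=1$, and (14) and (16) give the claim. ∎

*Proof of Proposition 1.* By Lemma 1 and (2), expansion (5) holds with $\gamma_{G'}$ equal to the number of patterns on $G'$ that produce $y$ with $\ell$ losses. This number is zero for stars. Suppose that $G'$ is not a star and has at most as many classes as $G$.

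**From patterns to bijections.** Take such a pattern. Put $\pi(o)=o'$, and put $\pi(v_j)=v_j'$ for the probes in the first copy of the list. Then $(b,\pi(b))$ is a pair for every node $b$. For every pair $(a,a')$ and every node $b$,

$$A'_{a'\pi(b)}=A_{ab}. \tag{17}$$

For pairs of different probes this is Lemma 4. Within one probe, both sides are zero if the pairs coincide and one otherwise.

Since $r_a=r'_{a'}$, the node $a'$ is the root exactly when $a$ is. Together with (17), this shows that $\pi$ sends representatives of distinct classes to distinct classes. As $G'$ has no more classes than $G$, a choice of representatives defines a bijection $\psi$ between the classes.

Let $(a,a')$ be a pair and $\bar a$ the representative of $[a]$. By (17), $a'$ and $\pi(\bar a)$ have the same adjacency to a node in every class of $G'$. They therefore have the same neighbors, and $a'\in\psi[a]$. Every node occurs in both copies of the list, so Lemmas 1 and 4 give $\psi\in\Psi(G,G')$.

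**From bijections to patterns.** Conversely, take $\psi\in\Psi(G,G')$ and choose any $u_j'\in\psi[u_j]$ and $v_j'\in\psi[v_j]$. These nodes are adjacent by (9). The root degrees agree because $r_o=r'_{o'}$, so the type with these links and zero delays has $\ell$ losses.

By (9), an event has the same echo in both graphs whenever its coefficients agree. The coefficients are $x_o,[Ax]_o$ for a blackout and $x_u,x_v$ for a probe. Suppose they agree for all earlier events. At a blackout, they then agree by (8) applied to those earlier events. At probe $j$, the value $x_a^{(t_j-1)}$ is a linear combination of

- $[A^{t_j-1}\mathbf 1]_a$,
- entries $[A^s]_{ao}$, coming from earlier blackouts, and
- entries $[A^{t_j-t_i-1}]_{ab}$, with $b$ an endpoint of a probe $i<j$.

The weights are the same in both graphs, and the exponents $t_j-1$ and $t_j-t_i-1$ are odd. By (9), the values agree. By induction, the pattern produces $y$.

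Different choices give different patterns. Indeed, depth distinguishes $u_j'$ from $v_j'$, and the chosen nodes determine $\psi$. Counting the choices gives (6). ∎

## Appendix B: Proof of Theorem 1

It suffices to treat $K=K_N$, since a linear relation passes to marginals. By (2), the finite matrix $[\mu_G(y)]$, with one row per graph, has entries in $\mathbb Z[q]$. We show that its rows are independent over $\mathbb R(q)$. Some maximal minor is then a nonzero integer polynomial, and the values of $p$ at which it vanishes form $\mathcal P_N$.

Suppose the rows are dependent. After clearing denominators and common powers of $q$, there are polynomials $b_{G'}(q)$, not all zero at $q=0$, with

$$\sum_{G'\in\mathcal C_N}b_{G'}(q)\,\mu_{G'}(y)=0 \tag{18}$$

for all records $y=(y_0,\dots,y_T)$ with $T\le K_N$. Let $\mathcal S=\{G':b_{G'}(0)\ne0\}$. At $q=0$, the value $y_1$ is the root degree, which distinguishes stars. So $\mathcal S$ cannot consist of stars alone. Among its other members, choose $G$ with the most twin classes.

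Apply Proposition 1 to a sequence in which each tree link $uv$ appears $k_{uv}\in\{2,\dots,N^2+1\}$ times. Then $n\le(N-1)(N^2+1)\le N^3$. The coefficient of $q^\ell$ in (18) is

$$\sum_{\substack{G'\in\mathcal S\\ \text{not a star}}}b_{G'}(0)\sum_{\psi\in\Psi(G,G')}\ \prod_{uv}\big(|\psi[u]|\,|\psi[v]|\big)^{k_{uv}}=0 .$$

This holds for every choice of the exponents. The bases lie in $\{1,\dots,N^2\}$. Distinct tuples of bases give linearly independent functions of the exponents, because a tensor power of a nonsingular Vandermonde matrix is nonsingular. Hence the numbers $b_{G'}(0)$ sum to zero over the terms $(G',\psi)$ with

$$|\psi[u]|\,|\psi[v]|=|[u]|\,|[v]|\quad\text{for all tree links }uv.$$

In such a term, both root classes have size one, so induction down the tree shows that $\psi$ preserves all class sizes. It also preserves adjacency and nonadjacency, so $G'=G$ in $\mathcal C_N$. The identity provides at least one such term. A positive multiple of $b_G(0)$ is therefore zero, a contradiction. ∎

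## Appendix C: Proof of Theorem 2 and Corollary 1

We use the following theorem of [17]: if $\sigma$ is continuous and not a polynomial, the functions $\sigma(h_0+\sum_{t=1}^Kh_ty_t)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^K$.

The possible records form a finite set, and $y_0=1$. Hence the functions $\sigma(h^\top y)$ span all functions on this set. By Theorem 1, for every nonzero vector $(b_G)$,

$$h\mapsto\sum_Gb_G\,\mathbb E_G[\sigma(h^\top y)]\quad\text{is not identically zero}. \tag{19}$$

The vectors $\big(\mathbb E_G[\sigma(h^\top y)]\big)_G$ therefore span $\mathbb R^{\mathcal C_N}$. Choose the filters to give a basis, and let $\beta$ be the coordinates of $\varphi$ in it. The output is unbiased and has finite variance. Averaging $m$ independent copies gives (7).

For the corollary we use the analytic genericity argument of [18]. The function in (19) is analytic, so its zero set has measure zero. Apply this to the finitely many differences of two coordinate vectors to obtain the first claim.

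For the second claim, associate with a graph the vector that counts, for each $G\in\mathcal C_N$, the nodes whose rooted component is $G$. This vector determines the graph up to isomorphism. Apply (19) to the finitely many differences of such vectors. ∎

## Appendix D: Proof of Propositions 2 and 3

*Proof of Proposition 2.* By [19], there are nonisomorphic graphs that satisfy the same sentences of counting logic with $2m$ variables. By [20], this is equivalent to Duplicator winning the bijective game with $2m$ pebbles on them. Add to each graph a root adjacent to all its nodes. The rooted graphs are connected and nonisomorphic, and Duplicator still wins by always matching the roots.

Fix times $k_1,\dots,k_m$. For an $m$-tuple $\mathbf a$ of nodes, put $M_t(\mathbf a)=\mathbb E\prod_ix_{a_i}^{(\min(t,k_i))}$. Then $M_0=1$ and

$$M_t(\mathbf a)=\sum_{\mathbf b}\ \prod_{i:k_i<t}\mathbb 1[a_i=b_i]\ \ \mathbb E\Big[\prod_{i:k_i\ge t}[A_t]_{a_ib_i}\Big]\,M_{t-1}(\mathbf b).$$

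The coefficient of $M_{t-1}(\mathbf b)$ depends only on the equalities and adjacencies among the entries of $(\mathbf a,\mathbf b)$.

Suppose $(\mathbf a,\mathbf a')$ is a winning position for Duplicator. Playing the other $m$ pebbles in turn gives a bijection $\mathbf b\mapsto\mathbf b'$ that preserves these equalities and adjacencies, with $(\mathbf b,\mathbf b')$ again winning. By induction on $t$, $M_t(\mathbf a)=M'_t(\mathbf a')$. Placing all $m$ pebbles on the roots shows that $\mathbb E\prod_iy_{k_i}$ is the same on both graphs. Lower orders are included because $y_0=1$. ∎

*Proof of Proposition 3.* **Shared losses.** On one fixed realization, the root output is a function of the rooted component of $o$. This function takes the same value on the 3-cycle and the 4-cycle, since both are 2-regular. Let $U\subset\mathbb R^{\mathcal C_4}$ be the hyperplane of functions with this property.

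Let $\mathcal Tf(G)$ be the expectation of $f$ at the root component of a realization of $G$. Every achievable mean lies in $\mathcal TU$. If graphs are ordered by their number $M$ of links, $\mathcal T$ is triangular with diagonal entries $p^M$, so it is invertible. The triangle count satisfies $\mathcal T\Delta=p^3\Delta$ and $\Delta\notin U$. Hence $\Delta$ is at positive distance from the subspace $\mathcal TU$, which bounds the bias from below.

**Random node features.** Both graphs are 6-regular on 16 nodes and satisfy $A^2=4I+2\cdot\mathbf 1\mathbf 1^\top$. Every filter is therefore the same combination of $I$, $A$ and $\mathbf 1\mathbf 1^\top$ on both. The root output is a fixed function of the root's features, the sum over its six neighbors and the sum over the other nine nodes. These have the same joint distribution on the two graphs. ∎
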